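# Sharp Search Radii for Online CP-Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online CP-dictionary learning averages surrogate losses with weights $w_t$ and moves each loading matrix by at most a search radius $r_t$. Lyu, Strohmeier and Needell proved that it converges to the set of stationary points on Markovian data when $r_t=c'w_t$. We determine all non-increasing radii for which this guarantee holds. For tensor-valued signals, it holds if and only if $\sum r_t=\infty$ and $r_t=O(w_t)$. Enlarging the radius by any unbounded factor can produce a non-stationary limit point, even with two modes and a constant data stream. For vector-valued signals, it holds if and only if $\sum r_t=\infty$ and $r_t\to0$. If the radii do not vanish, a four-state Markov chain can keep online matrix factorization away from all stationary points. Our examples have nonnegative data and factors, and every subproblem along their trajectories has a unique solution.

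## 1. Introduction

Dictionary learning represents signals as combinations of a few learned atoms. For vector-valued signals this is a matrix factorization problem. For signals that are $n$-mode tensors, one may require each atom to have rank one, which gives a *CP-dictionary* described by $n$ loading matrices. Online algorithms learn these matrices from a stream by maintaining a weighted average of surrogate losses.

The algorithm of Lyu, Strohmeier and Needell [LSN22] performs one cycle of block coordinate descent on this average per sample. Each block may move a distance of at most $c'w_t$, where $w_t$ is the weight of the new sample. This restriction replaces the strong convexity assumed in earlier work on online matrix factorization. It is much more severe than what offline block coordinate descent needs, where any non-summable, square-summable radii suffice [LL20]. Moreover, the experiments in [LSN22] show good performance with no restriction at all. This raises the question of how far the restriction can be relaxed.

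### 1.1. Contribution

We answer this question for every number of modes, under the assumptions on the weights made in [LSN22]. The table gives the necessary and sufficient condition on non-increasing radii $r_t$ for each conclusion to hold almost surely on every instance.

| | Some limit point is stationary | Every limit point is stationary |
|---|---|---|
| $n=1$ | $\sum r_t=\infty$ and $r_t\to0$ | $\sum r_t=\infty$ and $r_t\to0$ |
| $n\ge2$ | $\sum r_t=\infty$ and $r_t\to0$ | $\sum r_t=\infty$ and $r_t=O(w_t)$ |

Thus the radius in [LSN22] has the largest possible order, and online matrix and tensor factorization have different thresholds. For example, with $w_t=1/t$, radii of order $(\log\log t)/t$ always work for $n=1$ and can fail for $n=2$.

These are worst-case statements over the compact convex constraints allowed in [LSN22]. The constraint sets in our tensor example depend on $(w_t,r_t)$ and have infinitely many extreme points. We do not determine the threshold for a smaller class of constraints, such as boxes.

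### 1.2. Approach

The averaged surrogate needs about $1/w_t$ steps to register a change in the optimal code. The dictionary can travel a unit distance in about $1/r_t$ steps. When $r_t\gg w_t$, we make two blocks drive each other through a region of smaller loss and back before the surrogate registers the visit.

For $n=1$ the surrogate is convex, and we show that such round trips eventually stop whenever $r_t\to0$. The main tool is to rescale the surrogate and view the rest of the trajectory as a new run with larger weights.

### 1.3. Related work

Convergence of online matrix factorization was proved for i.i.d. data in [MBPS10] and for Markovian data in [LNB20]. Both use uniformly strongly convex surrogates and no radius. Lyu [Lyu24] extended the method of [LSN22] to general multi-convex surrogates and obtained rates, again with radii of order $w_t$. The sufficiency of $r_t=O(w_t)$ is essentially due to [LSN22, Lyu24], and we include a short proof for completeness.

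Non-summable, square-summable radii suffice for offline block majorization-minimization [LL20]. They also suffice for an incremental method that stores one surrogate per data point [PL24]. For deterministic convex minimization over successive balls, non-summability is the exact condition for convergence of objective values [RL26]. These methods do not average surrogates over time.

Powell [Pow73] showed that coordinate descent with three blocks can cycle among non-stationary points. This cannot happen for a fixed smooth objective with two blocks [GS00], which is the number of loading matrices in our tensor example. The idea of building a convex problem around a prescribed trajectory appears in [BP22].

Our convergence proof uses the Poisson equation method for Markov noise [BMP90]. It also uses the observation, from [MBPS10, Mai13], that a nearly tight smooth majorant has nearly the correct gradient.

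### 1.4. Organization

Section 2 describes the problem and the algorithm. Section 3 states the results and two key lemmas. Section 4 constructs the counterexamples, and Section 5 proves convergence and the main result.

### 1.5. Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $a^\pm=\max(\pm a,0)$, and $\mathbf 1_y$ for the point mass at $y$. The letter $C$ denotes a deterministic constant that may change between occurrences.

## 2. Background and problem formulation

### 2.1. Online CP-dictionary learning

A dictionary is a tuple
$$D=[U^{(1)},\dots,U^{(n)}]\in\mathcal C:=\mathcal C^{(1)}\times\dots\times\mathcal C^{(n)},\qquad \mathcal C^{(i)}\subseteq\mathbb R^{I_i\times R}.$$
Let $W(D)$ be the matrix whose $j$th column is the vectorized atom $\bigotimes_i U^{(i)}(:,j)$.

The data are driven by a process $(Y_t)_{t\ge1}$ on a set $\Omega$ with stationary distribution $\pi$. In state $y$ we observe a minibatch of tensors, whose vectorizations are the columns of a matrix $X_y$. For $\lambda\ge0$, define
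$$\ell_y(D,H)=\|X_y-W(D)H\|^2+\lambda\|H\|_1,\qquad \ell_y(D)=\min_{H\in\mathcal C^{\rm code}}\ell_y(D,H).$$
The expected loss and its stationarity gap are
$$f(D)=\sum_y\pi(y)\ell_y(D),\qquad G(D)=\max_{D'\in\mathcal C}\langle\nabla f(D),D-D'\rangle .$$
A point $D\in\mathcal C$ is *stationary* if $G(D)=0$.

### 2.2. The algorithm with general radii

Throughout, the radii $(r_t)$ are either a non-increasing sequence in $(0,\infty)$ or identically $\infty$.

**Algorithm 1.** Start from $D_0\in\mathcal C$ and $\hat f_0=0$. For $t=1,2,\dots$:

1. Choose $H_t\in\arg\min_{H\in\mathcal C^{\rm code}}\ell_{Y_t}(D_{t-1},H)$.
2. Set $\hat f_t=(1-w_t)\hat f_{t-1}+w_t\,\ell_{Y_t}(\cdot,H_t)$.
3. For $i=1,\dots,n$, let $U_t^{(i)}$ minimize
$$U\mapsto\hat f_t(U_t^{(1)},\dots,U_t^{(i-1)},U,U_{t-1}^{(i+1)},\dots,U_{t-1}^{(n)})$$
over $\{U\in\mathcal C^{(i)}:\|U-U^{(i)}_{t-1}\|\le r_t\}$.

Ties may be broken by any rule adapted to $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The choice $r_t=c'w_t$ gives the algorithm of [LSN22]. We write
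$$w_s^t=w_s\prod_{i=s+1}^t(1-w_i),\qquad V_t=\hat f_t(D_t),\qquad \delta_t=\hat f_t(D_{t-1})-\hat f_t(D_t)\ge0 .$$
The total weight $\bar w_t=\sum_{s\le t}w_s^t$ lies in $[w_1,1]$.

## 3. Convergence results

### 3.1. Statement of main results

We use the assumptions of [LSN22].

**(A1)** $(Y_t)$ is an irreducible aperiodic Markov chain on a finite set $\Omega$, with transition matrix $P$.

**(A2)** The sets $\mathcal C^{(i)}$ and $\mathcal C^{\rm code}$ are nonempty, compact and convex, and each $\mathcal C^{(i)}$ has at least two points.

**(A3)** The weights $w_t\in(0,1]$ are non-increasing, $\sum w_t=\infty$, $\sum w_t^2\sqrt t<\infty$, and $w_{t+1}^{-1}-w_t^{-1}\le1$ for all large $t$.

**(A4)** $f$ has a Lipschitz gradient on a neighborhood of $\mathcal C$.

We also take $w_2<1$, so that the first sample is not discarded. By (A3), we can fix $t_0$ with $w_{t_0}\le1/2$ and
$$\frac{1-w_t}{w_t}\le\frac1{w_{t-1}}\qquad(t>t_0).\tag{1}$$
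Hence $1/w_t=O(t)$, and therefore $\sum w_t^{3/2}<\infty$.

An *instance* consists of data, constraints and initial conditions satisfying (A1), (A2) and (A4). It is *nonnegative* if the data and all feasible loading and code matrices are nonnegative. In all statements, the weights are an arbitrary fixed sequence as above.

**Theorem 3.1.** *Fix $n\ge1$ and radii $(r_t)$. Say that a property is guaranteed if it holds almost surely for every output of Algorithm 1 on every instance with $n$ modes.*

**(i)** *The existence of a stationary limit point is guaranteed if and only if $\sum r_t=\infty$ and $r_t\to0$.*

**(ii)** *For $n=1$, convergence to the set of stationary points is guaranteed if and only if $\sum r_t=\infty$ and $r_t\to0$.*

**(iii)** *For $n\ge2$, convergence to the set of stationary points is guaranteed if and only if $\sum r_t=\infty$ and $r_t=O(w_t)$.*

Necessity rests on two examples, both available for every $\lambda\ge0$. Their dimensions depend only on $n$.

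**Theorem 3.2.** *Let $n\ge2$ and $\limsup r_t/w_t=\infty$. There is a nonnegative instance with a constant data stream on which every subproblem of Algorithm 1 has a unique solution and $(D_t)$ has a non-stationary limit point.*

**Theorem 3.3.** *Let $n\ge1$ and $\inf r_t>0$. There is a nonnegative instance with $|\Omega|=4$ and $P^2(y,\cdot)=\pi$ for all $y$ on which, with positive probability, every subproblem has a unique solution and no limit point of $(D_t)$ is stationary. The probability is one if $w_{t+1}^{-1}-w_t^{-1}\le1$ for all $t\ge1$, for instance if $w_t=1/t$.*

For $n=1$ and $r_t\equiv\infty$, Algorithm 1 is the usual online matrix factorization algorithm. Theorem 3.3 therefore also shows that the strong convexity assumption in [LNB20] cannot simply be removed. This failure is caused by dependence in the data (see Remark 5.4).

### 3.2. Key lemmas and overview of the proof

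The first lemma lets us construct examples using a few scalar variables.

**Lemma 3.4 (Realization).** *Let $1\le m\le n$, $\lambda\ge0$ and $\varepsilon>0$. Let $\mathcal K_0,\dots,\mathcal K_m$ be compact convex sets with at least two points each. Let $Q_1,\dots,Q_J$ be polynomials in $(\theta_1,\dots,\theta_m,h)$ that are affine in each of these vector variables separately. Suppose that the affine map $h\mapsto(Q_j(\theta,h))_j$ is injective for every $\theta\in\mathcal K_1\times\dots\times\mathcal K_m$.*

*Given a chain satisfying (A1) and functions $c_j:\Omega\to\mathbb R$, consider Algorithm 1 with blocks $\theta_i\in\mathcal K_i$, code $h\in\mathcal K_0$, radii $r_t/\varepsilon$, and loss*
$$\sum_{j=1}^J\big(Q_j(\theta,h)-c_j(y)\big)^2 .$$
*Up to an affine embedding, this is Algorithm 1 with radii $r_t$ on a nonnegative instance with $n$ modes. The embedding preserves uniqueness of minimizers, and a point is stationary if and only if its image is.*

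The second lemma gives information about the surrogate at every scale $N\gg w_t$.

**Lemma 3.5 (Restart).** *On every instance, $V_t$ converges almost surely to a limit $V_\infty$. If $r_t\to0$, then almost surely the following holds. For all sequences $\tau_k\to\infty$ and $N_k\in(0,1]$ with $w_{\tau_k}/N_k\to0$, there are $D_k'\in\mathcal C$ such that*
$$\hat f_{\tau_k}(D_k')-V_{\tau_k}\le N_k\big(f(D_k')-V_\infty+o(1)\big).$$

The proof of Lemma 3.5 also gives a summability estimate, which implies that vanishing radii make non-stationary iterates rare. When $r_t=O(w_t)$, the iterates move too slowly for such rare excursions to recur. When $n=1$, we exclude the excursions by applying Lemma 3.5 at scale $N\asymp w_t/r_t$.

## 4. Construction of the counterexamples

### 4.1. Realization by nonnegative CP-dictionaries

**Proof of Lemma 3.4.** First let $n=m$. Choose $M>0$ bounding the absolute values of all coordinates on the sets $\mathcal K_i$. A *literal* of a vector variable is either the constant $1$ or a function $M\pm x$, where $x$ is one of its coordinates. A *term* is a product of one literal from each of $\theta_1,\dots,\theta_m,h$.

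Terms span the separately affine polynomials. The negative of a term is a sum of terms minus a constant. To see this, expand the constant $\prod\big((M+x)+(M-x)\big)$, where $x$ runs over the coordinates appearing in the term. Hence, for a large constant $A$, each $Q_j+A$ is a nonnegative combination of terms and is positive on the constraint sets, and each $c_j+A$ is nonnegative.

Create one atom for each term in $Q_j+A$. Its column in mode $i$ is the literal of $\theta_i$ times the basis vector $\mathbf e_j\in\mathbb R^J$. Its code entry is the literal of $h$ times the coefficient of the term. Take the data tensor $\sum_j(c_j(y)+A)\mathbf e_j^{\otimes m}$. The squared reconstruction error is then the required loss. The constraint sets are the images of the $\mathcal K_i$ under these affine maps.

The squared Frobenius distance in each block is a combination of squared coordinate differences, with nonnegative integer coefficients. By adding atoms with code entry zero, we make all these coefficients equal and positive. We then multiply the loading matrices by a constant and divide the codes by its $m$th power, so that Frobenius distance equals $\varepsilon$ times Euclidean distance. For each code entry $\alpha(M\pm x)$, we add a zero atom with code entry $\alpha(M\mp x)$. This makes $\|H\|_1$ constant on $\mathcal C^{\rm code}$.

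If $n>m$, let all columns in each extra mode $i$ equal $(1,s_i)^T$ with $s_i\in[0,1]$. Start at $s_i=0$, and tensor the data with $(1,0)^T$ in that mode. The loss increases by $\big(\prod_i(1+s_i^2)-1\big)\sum_j(Q_j+A)^2$. Thus $s_i=0$ is always the unique block minimizer, and the derivative in $s_i$ vanishes there.

Finally, $h\mapsto W(D)H(h)$ is injective for every $D\in\mathcal C$. By compactness, the coding problem is uniformly strongly convex in $h$ for $D$ in a neighborhood of $\mathcal C$. Its minimizer is therefore unique and Lipschitz in $D$. Danskin's theorem gives (A4). ∎

### 4.2. Radii larger than the weights

**Proof of Theorem 3.2.**

*Step 1: The loss.* We apply Lemma 3.4 with $m=2$ and $\varepsilon=1$. There is only one state, so in this proof $y$ denotes a real coordinate. The two blocks are $\mathbf p=(x,\bar x)$ and $\mathbf q=(y,\bar y,z)$, updated in this order. The code is $h\in[0,3]$, and the loss is
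$$(1+\bar x+\bar y-xy)^2+(1-hz)^2+h^2(1-2z)^2 .$$
The injectivity hypothesis holds because $(z,1-2z)\ne0$. All feasible points will satisfy $x,y\in[0,\frac12]$, $\bar x,\bar y\ge0$ and $z\in[0,1]$.

The optimal code is $h=z/(5z^2-4z+1)\in[0,3]$, which vanishes when $z=0$. Consequently,
$$f=(1+\bar x+\bar y-xy)^2+\psi(z),\qquad \psi(z)=\frac{(1-2z)^2}{5z^2-4z+1},\qquad\psi'(1)=\tfrac12.\tag{2}$$

Let $\mu_t=\sum_{s\le t}w_s^t\mathbf 1(h_s\ne0)$. Divide the block gradients of $\hat f_t$ by the factor $2\bar w_t(1+\bar x+\bar y-xy)\ge\frac32w_1$. They become
$$(-y,1)\quad\text{and}\quad(-x,1,\beta),\qquad\text{where }|\beta|\le32\mu_t/w_1.\tag{3}$$
Here we used that the $z$-derivative of the loss has absolute value at most $48$ and vanishes when $h=0$.

*Step 2: A guided run.* Put $s_0=\frac14$, $a_1=\frac18$, $z_0=0$, $\mathbf p_0=(s_0,0)$ and $\mathbf q_0=(s_0,0,0)$. We will choose numbers $d_j>0$, $z_j\in\{0,1\}$ and slopes $a_j,b_j$, and set
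$$s_j=s_{j-1}+d_j,\qquad \mathbf p_j=\mathbf p_{j-1}+(d_j,a_jd_j),\qquad \mathbf q_j=\mathbf q_{j-1}+(d_j,b_jd_j,z_j-z_{j-1}).$$
The slopes will satisfy
$$a_{j+1},\,b_j\in(s_{j-1},s_j).\tag{4}$$

The *guided run* is Algorithm 1 executed in consecutive rounds, without resetting the surrogate. In round $j$, the constraint sets are replaced by the edges $[\mathbf p_{j-1},\mathbf p_j]$ and $[\mathbf q_{j-1},\mathbf q_j]$. The round starts at $(\mathbf p_{j-1},\mathbf q_{j-1})$ and ends when $\mathbf q$ first equals $\mathbf q_j$.

During round $j$ we have $y\ge s_{j-1}>a_j$. By (3), $\mathbf p$ moves toward $\mathbf p_j$ as far as the radius allows, regardless of how $\mathbf q$ moves. We use two kinds of round.

- A *short round* at time $t$ has $d_j=\min(r_t/2,2^{-j-3})$, $z_j=z_{j-1}=0$ and $b_j=s_j-d_j/2$. Both edges are shorter than $r_t$. After the first block update, $x=s_j>b_j$, so the round ends in one step.
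- The $l$th *long round* has $d_j=2^{-l-3}$ and $z_j=1-z_{j-1}$. We choose $b_j\in[s_j-d_j/8,\ s_j-d_j/10]$ different from every value taken by $x$ in that round.

The $d_j$ sum to at most $\frac14$, so $s_j\le\frac12$. Since $x\ne b_j$ at each update of $\mathbf q$, the surrogate is strictly convex along the edge of $\mathbf q$. Thus every guided step is unique.

Step 3 shows that each round is finite. After round $j$, we choose $a_{j+1}<s_j$ larger than every value that $y$ had at the start of a step in that round. This gives (4), and
$$a_j<y<a_{j+1}\quad\text{whenever $\mathbf p$ is updated in round $j$.}\tag{5}$$

*Step 3: Scheduling the rounds.* The long rounds come in consecutive pairs, which take $z$ from $0$ to $1$ and back. Before the first pair, $\beta=0$. We will ensure that from then on
$$|\beta|\le d^2/20,\tag{6}$$
where $d$ is the size $d_j$ of the current or most recent long round.

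Suppose the previous pair ended at time $t'$, with $t'=0$ initially. By hypothesis, we can choose $T$ so that both $T$ and
$$K:=\bar r/w_T,\qquad\text{where }\bar r=\min(r_T,1),$$
are as large as we wish. Let $L=\lceil10/\bar r\rceil\le11/(Kw_T)$. For large $T$ and $K$, (1) gives $T-L\ge T/2>\max(t',t_0)$ and $w_t\le2w_T$ on $(T-L,T]$.

Use short rounds up to time $T-L$, and then start the next pair. The codes vanish in short rounds. Therefore
$$\mu_t\le\prod_{s=t'+1}^{T-L}(1-w_s)+\frac{22}K\qquad(T-L<t\le T).$$
Since $\sum w_s=\infty$, we can choose $T$ so that (6) holds throughout this window, with $d$ the smaller size in the pair.

Both rounds finish within the window. In a long round of size $d$, the block $\mathbf p$ reaches $\mathbf p_j$ within $2/\bar r$ steps. The edge of $\mathbf q$ is longer, so $\mathbf q$ cannot arrive first. Once $x=s_j$, the derivative along the edge of $\mathbf q$ is a positive multiple of
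$$d(b_j-x)\pm\beta\le-d^2/10+d^2/20<0.$$
So $\mathbf q$ moves as far as the radius allows and arrives within $3/\bar r$ further steps. After the pair, the codes vanish again and $\mu_t$ decreases. This preserves (6) until the next pair and completes the construction.

*Step 4: The guided run is the true run.* Let $\mathcal K_1$ and $\mathcal K_2$ be the closed convex hulls of $\{\mathbf p_j\}$ and $\{\mathbf q_j\}$.

Consider a guided block update from $\theta$ to $\theta^+$ on an edge $E\subset\mathcal K_i$. Let $g$ be the block gradient at $\theta^+$, and let $g^\perp$ be its component orthogonal to $E$. Either of the following conditions implies that $\theta^+$ is the unique solution of the true subproblem.

- **(a)** $\theta^+$ minimizes $\langle g,\cdot\rangle$ over $\mathcal K_i$, and all minimizers lie in $E$.
- **(b)** $\theta^+$ is in the relative interior of $E$, and the set of minimizers of $\langle g^\perp,\cdot\rangle$ over $\mathcal K_i$ is $E$.

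Indeed, in case (b), optimality on the edge gives $g=g^\perp-\alpha(\theta^+-\theta)$, where $\alpha\ge0$ and $\alpha=0$ unless the radius constraint is active. In both cases, every feasible $\theta'\notin E$ therefore satisfies $\langle g,\theta'-\theta^+\rangle>0$. Block convexity and uniqueness on $E$ give the assertion.

For the block $\mathbf p$, the functional $(-u,1)$ changes by $d_i(a_i-u)$ from $\mathbf p_{i-1}$ to $\mathbf p_i$. The slopes $a_i$ increase strictly. If the update ends at $\mathbf p_j$, then (5) gives (a). Otherwise $g^\perp$ is a positive multiple of $(-a_j,1)$, which gives (b).

For the block $\mathbf q$, define $\Lambda_u(i)=\langle(-u,1,0),\mathbf q_i\rangle$, so that
$$\Lambda_u(i)-\Lambda_u(i-1)=d_i(b_i-u).$$
For each $u$ used below, $\Lambda_u$ is eventually increasing. Strict comparisons with the vertices therefore extend to their two limit points.

In a short round $j$ we have $x=s_j$, and $\Lambda_x$ is uniquely minimized at $j$. This gives (a) before the first pair, when $\beta=0$. Later, any vertex with $z_i=1$ is separated from $j$ by the previous long round, of size $d$, or by the next one, of size $d/2$. Hence
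$$\Lambda_x(i)-\Lambda_x(j)\ge\min\big(\tfrac1{10},\tfrac7{32}\big)d^2>|\beta|,$$
and (a) holds again.

Now let $j$ be a long round of size $d$. For $u\in[s_{j-1},s_j]$, the sequence $\Lambda_u(i)$ decreases strictly for $i\le j-1$ and increases strictly for $i\ge j$. It decreases by at least $\frac25d^2$ across the previous long round, if there is one. It increases by at least $\frac7{32}d^2$ across the next one.

During the initial part of the round in which $x<s_j-d/5$, we have
$$\Lambda_x(j)-\Lambda_x(j-1)\ge\tfrac3{40}d^2>|\beta|.$$
So the guided run leaves $\mathbf q$ at $\mathbf q_{j-1}$, the unique minimizer of $\Lambda_x$. At every vertex with $z_i\ne z_{j-1}$, the value of $\Lambda_x$ is larger by more than $|\beta|$. Thus (a) holds.

For the rest of the round we use the following fact.

> **(∗)** If $u\in[s_j-d/4,s_j]$ and the functional $(-u,1,\beta')$ is constant on $E=[\mathbf q_{j-1},\mathbf q_j]$, then its set of minimizers over $\mathcal K_2$ is $E$.

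To prove (∗), compare a vertex $\mathbf q_i\notin E$ with the endpoint of $E$ that has the same $z$-coordinate. Only $\Lambda_u$ enters this comparison. If that endpoint is the one nearer to $i$ in index, strict monotonicity gives the result. Otherwise another long round lies between $\mathbf q_i$ and $E$. It contributes at least $\frac7{32}d^2$, whereas $|\Lambda_u(j)-\Lambda_u(j-1)|\le\frac3{20}d^2$. This proves (∗).

Let $x\ge s_j-d/5$, and suppose first that the update ends at an endpoint of $E$. Write
$$(-x,1,\beta)=(-x,1,\beta')+(0,0,\beta-\beta'),$$
with the first summand constant on $E$. By optimality on $E$, the $z$-coordinate of that endpoint minimizes $(\beta-\beta')z$ over $[0,1]$. Together with (∗), this gives (a).

Suppose instead that the update ends inside $E$. Put $\mathbf e=(d,b_jd,\pm1)=\mathbf q_j-\mathbf q_{j-1}$. Then $g^\perp$ is a positive multiple of $(-x,1,\beta)+\nu\mathbf e$, where
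$$\nu=\frac{d(x-b_j)\mp\beta}{\|\mathbf e\|^2},\qquad|\nu|\le d^2 .$$
It is therefore a positive multiple of a vector $(-u,1,\beta')$ with
$$x-u=\frac{\nu d\,(1+xb_j)}{1+\nu b_jd}.$$
This difference has the sign of $\nu$, and its absolute value is at most $2d^3\le d/20$. Hence $u\ge s_j-d/4$. If $\nu\ge0$, then $u\le x\le s_j$. If $\nu<0$, then (6) gives $x<b_j+d/20\le s_j-d/20$, so again $u\le s_j$. Now (∗) gives (b).

*Step 5: The limit point.* Every $(\mathbf p_j,\mathbf q_j)$ is an iterate. Along the indices with $z_j=1$, these iterates converge to a point with $z=1$. Along the other indices they converge to the same point with $z=0$. The segment between the two limits is feasible, and $\psi'(1)>0$ by (2). So the first limit is not stationary. ∎

### 4.3. Radii that do not vanish

**Proof of Theorem 3.3.** Let $\sigma_0=\sigma_1=1$, let $\sigma_2,\sigma_3,\dots$ be independent uniform signs, and put $Y_t=(\sigma_{t-1},\sigma_t)$. This chain has the stated properties, with $\pi$ uniform.

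We use one block, with constraint set
$$\mathcal K_1=\Big\{(x,\bar x,z):\ |x|\le1,\ |z|\le1,\ \frac{(x^+)^2}{2+z}+\frac{(x^-)^2}{2-z}\le\bar x\le2\Big\}.$$
This set is convex because both fractions are perspectives of convex functions. The code is $(h,k)\in[-4,4]\times[0,1]$. For a constant $\gamma\in(0,1]$ chosen below, the loss in state $(\sigma,\sigma')$ is
$$\big(x-\gamma k-(\sigma'-\sigma)\big)^2+(k+15-10\bar x)^2+169(1+\bar x)^2+(1+2hz)^2+(h-2\sigma)^2 .$$
Apply Lemma 3.4 with $\varepsilon$ so small that the radius constraint is never active. Start from $(x,\bar x,z)=(0,2,1)$.

The optimal $h$ is $2(\sigma-z)/(1+4z^2)$, which vanishes when $z=\sigma$. Half the $k$-derivative of the loss is
$$k+15-10\bar x-\gamma\big(x-\gamma k-(\sigma'-\sigma)\big).$$
It is negative at the first step and positive whenever $\bar x\le1$. Thus $(h_1,k_1)=(0,1)$, and $k=0$ is optimal whenever $\bar x\le1$.

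Suppose that $(h_s,k_s)=(0,0)$ for $2\le s\le t$. Then
$$\hat f_t=\bar w_tx^2-2B_tx+\chi_t(\bar x),\qquad B_t=\gamma w_1^t+\sum_{s=2}^tw_s^t(\sigma_s-\sigma_{s-1}).$$
The function $\chi_t$ is convex and strictly increasing on $[0,2]$, since $338>20\cdot16$. Any minimizer therefore has $\bar x=x^2/3$, the smallest value allowed for its $x$. For $x\ne0$, this forces $z=\operatorname{sign}x$. If $B_t\ne0$, the minimizer is unique and satisfies
$$z_t=\operatorname{sign}B_t,\qquad|x_t|\le|B_t|/w_1,\qquad\bar x_t=x_t^2/3.\tag{7}$$

Write $B_t=w_t(\sigma_t-\phi_t)$. The recursion for $B_t$ becomes
$$\phi_1=1-\gamma,\qquad\phi_t=\kappa_t\phi_{t-1}+(1-\kappa_t)\sigma_{t-1},\qquad\kappa_t=\frac{(1-w_t)w_{t-1}}{w_t}>0 .$$
If $\kappa_t\le1$ for all $t\ge2$, take $\gamma=1$. Then $|\phi_t|<1$ for all $t$, on every sample path.

In general, $\kappa_t\le1$ for $t>t_0$. Consider the event $\sigma_1=\dots=\sigma_{t_0}=1$, which has positive probability. On it, $1-\phi_t=\gamma\kappa_2\cdots\kappa_t$ for $t\le t_0$. So a sufficiently small $\gamma$ again gives $|\phi_t|<1$ for all $t$.

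In either case, (7) gives $z_t=\sigma_t$ and $\bar x_t\le1$. The next state has first component $\sigma_t$, so $(h_{t+1},k_{t+1})=(0,0)$. This closes the induction.

Since $|B_t|\le2w_t$, the only possible limit points are $(0,0,\pm1)$. The expected loss is a function of $(x,\bar x)$ plus
$$5-\frac{4(1+z^2)}{1+4z^2},$$
whose derivative is $24z/(1+4z^2)^2$. At both possible limit points, the feasible direction toward $(0,0,0)$ has a negative directional derivative. Neither point is stationary. ∎

## 5. Proof of the main result

Fix an instance, let $\Delta\ge1$ bound the diameter of $\mathcal C$, and put $\bar r_t=\min(r_t,1)$.

### 5.1. Deterministic analysis

Define
$$S_t(D,D')^2=\sum_{s\le t}w_s^t\,\|(W(D)-W(D'))H_s\|^2 .$$

**Proposition 5.1.** *The following hold.*

**(i)** $S_t(D_{t-1},D_t)^2\le n\delta_t$.

**(ii)** *If $r_t\le1$, then for every $D'\in\mathcal C$,*
$$\delta_t\ge\frac{r_t}\Delta\langle\nabla\hat f_t(D_{t-1}),D_{t-1}-D'\rangle-Cr_t^2 .$$

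**(iii)** *Let $n=1$, $r_t\to0$ and $\rho_t=V_t-\min_{\mathcal C}\hat f_t$. There is a constant $K$ such that, for all large $t$,*
$$\delta_t\ge r_t\rho_t/\Delta,\qquad\rho_t\le\rho_{t-1}+Cw_t,\qquad\rho_t\le Kw_t/r_t .$$

**Proof.** In a single block, $\hat f_t$ is quadratic, and its remainder after linearization is $S_t^2$. By first-order optimality, each block update decreases $\hat f_t$ by at least the squared $S_t$-distance moved. The triangle and Cauchy–Schwarz inequalities give (i).

For (ii), compare each block update with the feasible move of a fraction $r_t/\Delta$ toward the corresponding block of $D'$. Sum over the blocks, using that the gradients $\nabla\hat f_t$ are uniformly Lipschitz and that all points involved are within $Cr_t$ of $D_{t-1}$.

For (iii), $\hat f_t$ is convex. The same move toward a global minimizer gives $\delta_t\ge(r_t/\Delta)(\rho_t+\delta_t)$. Also,
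$$\rho_t+\delta_t=\hat f_t(D_{t-1})-\min\hat f_t\le(1-w_t)\rho_{t-1}+Cw_t .$$
These give the first two bounds. With (1), they also give
$$\frac{\rho_t}{w_t}\le\Big(1-\frac{r_t}\Delta\Big)\Big(\frac{\rho_{t-1}}{w_{t-1}}+C\Big).$$
Since $r_t$ is non-increasing, the last bound follows by induction for a sufficiently large $K\ge C\Delta$. ∎

### 5.2. Stochastic analysis

Fix a deterministic time $\tau\ge t_0$ and a scale $N\in[2w_\tau,1]$. Constants in this subsection do not depend on $\tau$ or $N$. Define
$$N_\tau=N,\qquad N_t=(1-w_t)N_{t-1}+w_t,\qquad u_t=\frac{w_t}{N_t},\qquad\Gamma_t=\prod_{s=\tau+1}^t(1-u_s).$$
Then $N_t\uparrow1$ and $\Gamma_t\to0$. The weights $u_t\le\frac12$ are non-increasing. They also satisfy (1), because $(1-u_t)/u_t=N_{t-1}(1-w_t)/w_t$. In particular, $u_t-u_{t+1}\le u_t^2$ and $u_{t-1}\le2u_t$.

While $N_t\le\frac12$, we have $1/u_t\ge N/w_\tau+(t-\tau)/2$. Afterwards, $u_t\le2w_t$. Hence
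$$\sum_{t>\tau}u_t^{3/2}\le C\Big(\sqrt{w_\tau/N}+\sum_{t>\tau}w_t^{3/2}\Big).\tag{8}$$

Define the rescaled surrogate
$$F_t=\frac{\hat f_t}{N_t}+\Gamma_t\max_{\mathcal C}\Big(f-\frac{\hat f_\tau}N\Big).$$
On $\mathcal C$, we have $F_\tau\ge f$, and $F_t-\hat f_t\to0$ uniformly. Moreover,
$$F_t=(1-u_t)F_{t-1}+u_t\ell_{Y_t}(\cdot,H_t).$$

We next split this recursion by states. Start from $\pi_\tau=\pi$ and $g_{\tau,y}=\ell_y$, and set
$$\pi_t=(1-u_t)\pi_{t-1}+u_t\mathbf 1_{Y_t},$$
$$\pi_t(y)g_{t,y}=(1-u_t)\pi_{t-1}(y)g_{t-1,y}+u_t\mathbf 1(Y_t=y)\,\ell_y(\cdot,H_t).$$
Thus $g_{t,y}$ is a convex combination of $\ell_y$ and of the functions $\ell_y(\cdot,H_s)$ with $\tau<s\le t$ and $Y_s=y$. The respective coefficients are $\Gamma_t\pi(y)/\pi_t(y)$ and $w_s^t/(N_t\pi_t(y))$. It follows that $g_{t,y}\ge\ell_y$ and
$$F_t-\sum_y\pi_t(y)g_{t,y}=\Gamma_t(F_\tau-f)\ge0\quad\text{on }\mathcal C.\tag{9}$$
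Since $|\ell_y(D,H)-\ell_y(D',H)|\le C\|(W(D)-W(D'))H\|$, we also have on $\mathcal C$
$$|g_{t,y}-g_{t-1,y}|\le\frac{Cu_t}{\pi_t(y)},\qquad|g_{t,y}(D)-g_{t,y}(D')|\le\frac C{\pi_t(y)}\Big(\Gamma_t\|D-D'\|+\frac{S_t(D,D')}{\sqrt{N_t}}\Big).\tag{10}$$

Finally, define the uniformly bounded vectors
$$v_t(y)=g_{t,y}(D_t),\qquad e_t(y)=v_t(y)-\ell_y(D_t)\ge0 .$$

**Proposition 5.2.** *Take $(\tau,N)=(t_0,1)$. For arbitrary radii, almost surely $\pi_t\to\pi$, the sequence $V_t$ converges, and*
$$\sum_t\big(\delta_t+w_te_{t-1}(Y_t)\big)<\infty .$$

**Proof of Proposition 5.2 and Lemma 3.5.** We begin with general $(\tau,N)$. By (A1), the vectors $\zeta_t=\sum_{j\ge1}(P^j(Y_t,\cdot)-\pi)$ are bounded. The vectors
$$\xi_t=\mathbf 1_{Y_t}-\pi+\zeta_t-\zeta_{t-1}$$
are bounded martingale differences.

The vector $q_t=\pi_t-\pi+u_{t+1}\zeta_t$ satisfies $q_t=(1-u_t)q_{t-1}+u_t\xi_t+O(u_t^2)$. Therefore
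$$\mathbb E[\|q_t\|^2\mid\mathcal F_{t-1}]\le(1-u_t)^2\|q_{t-1}\|^2+Cu_t^2 .\tag{11}$$
Using $(1-u_t)u_{t-1}\le u_t$, induction gives $\mathbb E[\|q_t\|^2\mid\mathcal F_\tau]\le Cu_t$. The same bound holds for $\pi_t-\pi$. By (11) and supermartingale convergence, $\|q_t\|^2$ converges almost surely, and its limit must be zero. Thus $\pi_t\to\pi$.

By (10) and Proposition 5.1(i),
$$\|v_t-v_{t-1}\|\le C\Big(u_t+\Gamma_t\bar r_t+\sqrt{\delta_t/N_t}+\|\pi_t-\pi\|\Big).\tag{12}$$
The last term covers the case in which $\pi_t(y)<\pi(y)/2$ for some $y$. Optimality of $H_t$ and (9) give
$$F_t(D_t)-F_{t-1}(D_{t-1})\le-\frac{\delta_t}{N_t}-u_te_{t-1}(Y_t)+u_t\langle\mathbf 1_{Y_t}-\pi_{t-1},v_{t-1}\rangle .$$
For $Z_t=F_t(D_t)+u_{t+1}\langle\zeta_t,v_t\rangle$, this becomes
$$Z_t-Z_{t-1}\le-\frac{\delta_t}{N_t}-u_te_{t-1}(Y_t)+u_t\langle\xi_t+\pi-\pi_{t-1},v_{t-1}\rangle+\langle\zeta_t,u_{t+1}v_t-u_tv_{t-1}\rangle .$$
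Apply (12) to the last term, and use $Cu_t\sqrt{\delta_t/N_t}\le\delta_t/(2N_t)+C^2u_t^2/2$. We obtain
$$\mathbb E\Big[Z_t+\frac{\delta_t}{2N_t}+u_te_{t-1}(Y_t)\,\Big|\,\mathcal F_{t-1}\Big]\le Z_{t-1}+\epsilon_t,\tag{13}$$
where $\epsilon_t=Cu_t(u_t+\|\pi_{t-1}-\pi\|+\Gamma_t\bar r_t)$. Since $\sum_{t>\tau}u_t\Gamma_t\le1$,
$$\sum_{t>\tau}\mathbb E[\epsilon_t\mid\mathcal F_\tau]\le C\Big(\sum_{t>\tau}u_t^{3/2}+\bar r_\tau\Big).\tag{14}$$

Now take $(\tau,N)=(t_0,1)$, so that $u_t=w_t$. By (13) and (14), the process
$$Z_t+\sum_{s=t_0+1}^t\big(\delta_s/2+w_se_{s-1}(Y_s)-\epsilon_s\big)$$
is a supermartingale bounded below by an integrable random variable. It therefore converges. Since $Z_t$ is bounded and $Z_t-V_t\to0$, Proposition 5.2 follows.

For any fixed $(\tau,N)$, the sequence $Z_t$ converges boundedly to $V_\infty$. Summing (13) and using (8) and (14) gives
$$\mathbb E[V_\infty\mid\mathcal F_\tau]\le\max_{D\in\mathcal C}\Big[f(D)-\frac{\hat f_\tau(D)-V_\tau}N\Big]+C\Big(\sqrt{w_\tau/N}+\sum_{t>\tau}w_t^{3/2}+\bar r_\tau\Big).$$
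Almost surely this holds for all $\tau$ and all rational $N$ simultaneously, and hence for all $N$ by continuity. The left side tends to $V_\infty$ as $\tau\to\infty$ by martingale convergence. Taking $D_k'$ to be a maximizer for $(\tau_k,N_k)$ proves Lemma 3.5. ∎

### 5.3. Asymptotic stationarity

From now on, $\pi_t,\Gamma_t,g_{t,y},v_t$ and $e_t$ refer to $(\tau,N)=(t_0,1)$. All assertions hold almost surely. By (9),
$$\sup_{\mathcal C}\Big|\hat f_t-\sum_y\pi(y)g_{t,y}\Big|\to0,\qquad V_t-f(D_t)=\langle\pi,e_t\rangle+o(1).\tag{15}$$
The functions $g_{t,y}$ and $\ell_y$ are uniformly Lipschitz. So (10) gives, for large $t$,
$$\|e_t-e_{t-1}\|\le C(w_t+\bar r_t).\tag{16}$$

**Proposition 5.3.** *Suppose $r_t\to0$. For every $\eta>0$, the following hold.*

**(i)** $\sum_tw_{t+1}\mathbf 1(\|e_t\|\ge\eta)<\infty$.

**(ii)** *There is $\eta'>0$ such that $\sum_tr_{t+1}\mathbf 1\big(G(D_t)\ge\eta,\ \|e_t\|\le\eta'\big)<\infty$.*

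**Proof.** Choose $k$ such that all entries of $P^k$ are positive. By (16), for large $t$ the inequality $e_t(y)\ge\eta$ implies $e_{t+k-1}(y)\ge\eta/2$. Proposition 5.2 then gives
$$\sum_tw_{t+k}\mathbf 1\big(e_t(y)\ge\eta,\ Y_{t+k}=y\big)<\infty .$$
A series of adapted variables in $[0,1]$ almost surely converges if and only if the series of their one-step conditional means does [Fre73]. Apply this on each residue class modulo $k$ to obtain
$$\sum_tw_{t+k}P^k(Y_t,y)\,\mathbf 1(e_t(y)\ge\eta)<\infty .$$
Since $w_{t+k}/w_{t+1}\to1$, $\Omega$ is finite and $\eta$ is arbitrary, (i) follows.

For (ii), the weight of state $y$ in $\hat f_t$ differs from $\pi_t(y)$ by at most $\Gamma_t$, so it tends to $\pi(y)$. Hence $\hat f_t-f\ge-o(1)$ uniformly on a fixed neighborhood of $\mathcal C$. Expand this function at distance $\alpha$ from $D_t$, in the direction of its negative gradient. By (A4) and (15), every sufficiently small fixed $\alpha>0$ satisfies
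$$\|\nabla\hat f_t(D_t)-\nabla f(D_t)\|\le\frac{\|e_t\|+o(1)}\alpha+C\alpha .\tag{17}$$
Also, $\nabla\hat f_{t+1}-\nabla\hat f_t=O(w_{t+1})$ on $\mathcal C$. Choose $\alpha$ small and then $\eta'$ small. For large $t$ with $G(D_t)\ge\eta$ and $\|e_t\|\le\eta'$, Proposition 5.1(ii) gives $\delta_{t+1}\ge\eta r_{t+1}/(2\Delta)$. Since $\sum\delta_t<\infty$, (ii) follows. ∎

**Remark 5.4.** If all entries of $P$ are positive, the proof of (i) works with $k=1$ and arbitrary radii. Suppose also that $n=1$ and that the radius constraint is inactive. Then $D_t$ minimizes $\hat f_t$. By (17), $G(D_t)\to0$ along a subsequence on which $e_t\to0$. Thus, for $n=1$, the instance in Theorem 3.3 has a stationary limit point almost surely if its data are instead sampled independently from the same distribution $\pi$.

### 5.4. Vector-valued signals

**Proposition 5.5.** *If $n=1$ and $r_t\to0$, then $e_t\to0$ almost surely.*

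**Proof.** Fix a state $y_*$ and $\eta>0$. Suppose that, with positive probability, $e_t(y_*)\ge\eta$ infinitely often.

*Step 1: A lower bound for each excursion.* Let $L_t=\lfloor c_0/(r_t+w_t)\rfloor$. By (16), we can choose a deterministic $c_0\in(0,1]$ such that, for large $t$, the inequality $e_t(y_*)\ge\eta$ implies $e_s(y_*)\ge\eta/2$ on $[t,t+L_t]$.

Since $L_t\to\infty$, the conditional probability given $\mathcal F_t$ of at least $\pi(y_*)L_t/2$ visits to $y_*$ in $(t,t+L_t]$ tends to one, uniformly in $Y_t$. Lévy's zero-one law then shows that, almost surely on our event, there is an infinite set $\mathcal T$ of times at which both $e_t(y_*)\ge\eta$ and this visit count hold.

Fix such a sample path on which Proposition 5.2 and Lemma 3.5 also hold. By (1), $w_{t+L_t}\ge w_t/2$. So for some $c>0$ and all large $t\in\mathcal T$,
$$\sum_{s=t+1}^{t+L_t}w_se_{s-1}(Y_s)\ge\frac{2c\,w_t}{r_t+w_t}.$$
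The left side tends to zero by Proposition 5.2. Hence $\omega_t:=w_t/r_t\to0$ along $\mathcal T$, and eventually
$$\sum_{s=t+1}^{t+L_t}w_se_{s-1}(Y_s)\ge c\,\omega_t .\tag{18}$$

*Step 2: A comparison point.* Fix $M\ge1$. All limits below are taken along $\mathcal T$ with $M$ fixed. Put
$$t^-=t-\lceil M/r_t\rceil,\qquad\tau=t+L_t .$$
We have $1/r_t=o(1/w_t)=o(t)$, so $t^-\to\infty$. By (1), $w_s=(1+o(1))w_t$ uniformly on $[t^-,\tau]$. The weights in $(t^-,\tau]$ therefore sum to at most $(M+2)\omega_t$. By Proposition 5.1(iii), $\rho_{t^-}\le2K\omega_t$, and $\rho_s\to0$ uniformly on $[t^-,\tau]$.

Apply Lemma 3.5 at time $\tau$ with $N=(M+2)\omega_t/\min_y\pi(y)$. This is allowed because $N\to0$ and $w_\tau/N\le r_t\to0$. We obtain $D'\in\mathcal C$ with
$$\hat f_\tau(D')-V_\tau\le N\big(f(D')-V_\infty+o(1)\big).\tag{19}$$
Thus $D'$ minimizes $\hat f_\tau$ up to $o(1)$. The same is true of all $D_s$ with $s\in[t^-,\tau]$, since $\rho_s\to0$ and the total weight of the window tends to zero. Because $n=1$,
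$$\tfrac12S_\tau(D',D_s)^2=\hat f_\tau(D')+\hat f_\tau(D_s)-2\hat f_\tau\big((D'+D_s)/2\big)\to0 .$$
By (10), $g_{\tau,y}(D')=v_s(y)+o(1)$, uniformly in $s$.

Set $e'(y)=g_{\tau,y}(D')-\ell_y(D')\ge0$. The preceding estimate and (15) give
$$\ell_y(D')-\ell_y(D_s)=e_s(y)-e'(y)+o(1),\qquad f(D')-V_\infty=-\langle\pi,e'\rangle+o(1).\tag{20}$$

*Step 3: An upper bound for the excursion.* Let $J_s=\hat f_s(D')-V_s$, which is $o(1)$ uniformly in the window. The surrogate recursion and (20) give
$$\begin{aligned}J_s-J_{s-1}&=\delta_s+w_s\big(\ell_{Y_s}(D',H_s)-\ell_{Y_s}(D_{s-1})-J_{s-1}\big)\\&\ge\delta_s+w_s\big(e_{s-1}(Y_s)-e'(Y_s)-o(1)\big).\end{aligned}$$
Fix $j\in[t^-,t]$ and sum over $j<s\le\tau$. We have $J_j\ge-\rho_j$. By (19) and (20), $J_\tau\le-N\langle\pi,e'\rangle+o(\omega_t)$. Our choice of $N$ gives $\sum_{s=j+1}^{\tau} w_se'(Y_s)\le N\langle\pi,e'\rangle$. Therefore, uniformly in $j\in[t^-,t]$,
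$$\sum_{s=j+1}^\tau\big(\delta_s+w_se_{s-1}(Y_s)\big)\le\rho_j+o(\omega_t).\tag{21}$$

Take $j=t^-$ in (21). Since $\delta_s\ge r_t\rho_s/\Delta$ for $t^-<s\le t$, we eventually have
$$\frac{r_t}\Delta\sum_{s=t^-+1}^t\rho_s\le3K\omega_t .$$
The sum has at least $M/r_t$ terms, so some $j\in(t^-,t]$ satisfies $\rho_j\le3K\Delta\omega_t/M$. Using this $j$ in (21) and comparing with (18) gives
$$c\le3K\Delta/M+o(1).$$
The constants $c$, $K$ and $\Delta$ do not depend on $M$. This is a contradiction for large $M$. ∎

### 5.5. Proof of the main result

**Proof of Theorem 3.1.** *Necessity.* Suppose $\sum r_t<\infty$. Apply Lemma 3.4 to the loss $x^2+h^2$ with $x,h\in[0,1]$, initial point $x=1$, and $\varepsilon>2\sum r_t$. All iterates have $x\ge\frac12$, while the only stationary point is $x=0$. Thus $\sum r_t=\infty$ is necessary in all three parts. Theorem 3.3 shows that $r_t\to0$ is necessary in all three parts. Theorem 3.2 shows that $r_t=O(w_t)$ is necessary in (iii).

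*Sufficiency.* Suppose $\sum r_t=\infty$ and $r_t\to0$. By Proposition 5.3, almost surely
$$\sum_t\min(w_{t+1},r_{t+1})\,\mathbf 1(G(D_t)\ge\eta)<\infty\qquad\text{for every }\eta>0 .\tag{22}$$
Since $r_t$ is non-increasing and $w_t\ge c/t$ for some $c>0$, Cauchy condensation gives $\sum\min(w_t,r_t)=\infty$. Hence $\liminf G(D_t)=0$. Compactness of $\mathcal C$ and continuity of $G$ prove (i).

Under the hypotheses of (ii) or (iii), we have the stronger estimate
$$\sum_tr_{t+1}\mathbf 1(G(D_t)\ge\eta)<\infty\qquad\text{for every }\eta>0 .\tag{23}$$
If $r_t=O(w_t)$, this follows from (22). If $n=1$, it follows from Propositions 5.3(ii) and 5.5.

The function $G$ is Lipschitz, so $|G(D_{t+1})-G(D_t)|\le Cr_{t+1}$. Each passage of $G(D_t)$ from above $2\eta$ to below $\eta$ therefore contributes at least $\eta/C$ to (23), and there are only finitely many such passages. Since $\liminf G(D_t)=0$ and $\eta$ is arbitrary, $G(D_t)\to0$. Every limit point is thus stationary, and compactness gives convergence to the set of stationary points. ∎
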